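# When Can a Remaining Privacy Budget Be Found by Division?

Claude

*Autonomous unpublished manuscript*

## Abstract

A spent privacy experiment leaves a greatest feasible request under every cap that admits it exactly when its privacy loss takes at most one finite value. This note gives a shorter proof of that theorem of Anonymous (2026), working directly from the definition of post-processing. The method is to delete the outputs that reveal the hypothesis and leave the remaining measures unnormalized. A one-value spend then multiplies the two measures by constants, and the residual is the cap divided by those constants. Conversely, a residual under a single erasure cap forces the spend's finite privacy loss to be constant. The proof needs no privacy profiles, no comparison theorem of Blackwell, and no suprema of experiments.

## 1 Introduction

A curator who has used part of a privacy budget would like to describe what is left by a single object. Model the past releases, the overall cap, and the next request by binary experiments $C$, $B$, and $R$. With $\otimes$ for independent composition and $\preceq$ for the Blackwell order, the curator wants an experiment $R^\star$ such that

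$$C\otimes R\preceq B\quad\Longleftrightarrow\quad R\preceq R^\star\qquad\text{for all }R.\tag{1}$$

Anonymous (2026) call $R^\star$ a *universal residual*. Their main result (their Theorem 1) identifies the spends that have one whenever some request is feasible.

Their proof relies on two outside theorems. Blackwell's theorem turns post-processing into a pointwise comparison of privacy profiles, and a completeness theorem realizes any supremum of profiles by an experiment. They then show that residuals exist at all caps exactly when composition preserves suprema, and decide when it does by averaging crossing profiles.

The proof here replaces all of this by one elementary observation: a post-processing need only be specified on the outputs that leave the hypothesis uncertain, because the other outputs can supply whatever mass is missing (Lemma 2). Both directions follow from this lemma, for arbitrary privacy-loss laws and using only basic measure theory.

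The argument also gives more information. When a one-value spend fits under a cap, the residual has a closed form and exhausts the cap exactly. When the spend has several finite values, every $(0,\delta)$-differential-privacy cap with $\delta$ strictly between the spend's total variation and $1$ is a counterexample.

## 2 Related Work

The classification is due to Anonymous (2026), whose Appendices D.2 and D.3 contain the only earlier proof I know. Two of their ideas are kept here. One is that a one-value spend acts by rescaling. The other is to test a residual on requests with a single common output: their two requests and the join of those requests are $D_{1,t}$, $D_{s,1}$, and $D_{s,t}$ below. Their residual and their obstructing cap are both suprema, whereas here they are a quotient and an erasure experiment.

The route through suprema comes from the study of privacy filters. Regehr et al. (2026) prove the completeness theorem and relate the validity of natural filters to preservation of suprema. They also set apart losses with one finite value as degenerate. Tran et al. (2026) obtain counterexamples to natural filters from crossing trade-off curves. Comparing experiments through such curves goes back to Blackwell (1953). None of these results is used below.

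Lemma 2 is a variant of the classical splitting argument that identifies Doeblin minorization with post-processing of an erasure channel; Makur & Singh (2023, Sec. I) give the history. I claim no novelty for that technique. Dong et al. (2022) observe that composing with a $(0,\delta)$ guarantee shrinks a trade-off curve by the factor $1-\delta$, and that an $(\varepsilon,\delta)$ guarantee factors into $(\varepsilon,0)$ and $(0,\delta)$ guarantees. Theorem 1(a) extends that factorization.

## 3 Feasible Requests and Their Cores

A binary experiment $E=(P_E,Q_E)$ consists of two probability measures on one standard Borel space. Write $E\preceq F$ if some Markov kernel $K$ satisfies $P_FK=P_E$ and $Q_FK=Q_E$, and $E\simeq F$ if each dominates the other. Composition is $E\otimes F=(P_E\otimes P_F,\,Q_E\otimes Q_F)$. The experiment $\top$ has mutually singular laws.

The feasible set is $\mathcal R_C(B)=\{R:C\otimes R\preceq B\}$. Post-processing a feasible request keeps it feasible, so a greatest element of this set is the same thing as a solution of (1).

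### 3.1 Cores and composition

Choose densities $p_E,q_E\ge0$ with respect to $P_E+Q_E$, with $p_E+q_E=1$. An output is *$P$-revealing* if $q_E=0$, *$Q$-revealing* if $p_E=0$, and *common* otherwise. The *core*

$$E^\circ=(P_E^\circ,Q_E^\circ)$$

is the pair of restrictions of the two laws to the common outputs. Three facts follow from the definition.

1. The two measures of a core have the same null sets. Conversely, any two subprobability measures with the same null sets form a core: put the missing mass of each on its own new output.
2. Densities multiply under composition, so $(C\otimes R)^\circ=(P_C^\circ\otimes P_R^\circ,\;Q_C^\circ\otimes Q_R^\circ)$.
3. Under $P_C$, the privacy loss $L_C=\log(p_C/q_C)$ is finite on common outputs and $+\infty$ otherwise. Its law given $L_C<+\infty$ is therefore a point mass exactly when
$$C^\circ=(\alpha\nu,\beta\nu)\quad\text{for a probability measure }\nu\text{ and some }\alpha,\beta\in(0,1].\tag{2}$$

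For $s,t\in(0,1]$, define

$$D_{s,t}=\big((s,\,1-s,\,0),\ (t,\,0,\,1-t)\big).$$

Its core is a single point with masses $s$ and $t$. The erasure experiment $D_{\eta,\eta}$ is the cap expressing $(0,1-\eta)$-differential privacy. Finally, $\mathrm{TV}(C)$ denotes the total variation distance between $P_C$ and $Q_C$.

## 4 Existence of Residuals by Division

The first assertion below is Theorem 1 of Anonymous (2026). Parts (a) and (b) are the sharper forms in which its two directions are proved here.

**Theorem 1 (Classification of spends).** *Let $C$ be any binary experiment. All nonempty sets $\mathcal R_C(B)$ have a greatest element if and only if $C\simeq\top$ or the law of $L_C$ given $L_C<+\infty$ is a point mass. More precisely:*

*(a) If (2) holds and $\mathcal R_C(B)$ is nonempty, there is an experiment $R^\star$ with core $(P_B^\circ/\alpha,\;Q_B^\circ/\beta)$. It satisfies (1), and $C\otimes R^\star\simeq B$.*

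*(b) If $0<\eta<1-\mathrm{TV}(C)$, then $\mathcal R_C(D_{\eta,\eta})$ is nonempty. If it has a greatest element, then (2) holds.*

The only tool is the following description of the order in terms of cores. Inequalities between measures are setwise.

**Lemma 2 (Comparison of cores).** *$E\preceq F$ if and only if some Markov kernel $K$ satisfies*

$$P_F^\circ K\le P_E^\circ,\qquad Q_F^\circ K\le Q_E^\circ.\tag{3}$$

For (a), composing a request with the spend multiplies the right sides of (3) by $\alpha$ and $\beta$, and these constants can be moved to the left. For (b), the lemma shows that any experiment dominates $D_{s,t}$ for a rectangle of parameters $(s,t)$. The parameters feasible under an erasure cap are instead those with $\int\min(sp_C,tq_C)\ge\eta$, and that region is a rectangle only when (2) holds. Appendix A gives the complete proofs.

### 4.1 A finite example

Take the randomized-response spend $C=((2/3,1/3),(1/3,2/3))$ and the cap $D_{1/2,1/2}$. The request $D_{s,t}$ is feasible exactly when

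$$\min(2s,t)+\min(s,2t)\ge 3/2.$$

Both $D_{1/2,1}$ and $D_{1,1/2}$ meet this bound. An experiment dominating both has core masses at most $1/2$, so it also dominates $D_{1/2,1/2}$. For that request the left side equals $1$. Hence no feasible experiment dominates both.

## 5 Conclusion

Once revealing outputs are removed, a one-value spend is a pair of positive scalars and can be divided out of any cap that admits it. Every other spend, apart from complete reveal, already fails at an erasure cap. The further results of Anonymous (2026) on bounded requests, semigroups, and a Gaussian cap are separate statements and are not reproved here.

## References

Anonymous. When does a remaining privacy budget preserve every admission decision? Submission to ICLR 2027, 2026.

David Blackwell. Equivalent comparisons of experiments. *The Annals of Mathematical Statistics*, 24(2):265–272, 1953.

Jinshuo Dong, Aaron Roth, and Weijie J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society: Series B*, 84(1):3–37, 2022.

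Anuran Makur and Japneet Singh. Doeblin coefficients and related measures. arXiv:2309.08475, 2023.

Matthew Regehr, Bingshan Hu, Ethan Leeman, Pasin Manurangsi, Pierre Tholoniat, and Mathias Lécuyer. Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815, 2026.

Long Tran, Antti Koskela, Ossi Räisä, and Antti Honkela. $f$-differential privacy filters: Validity and approximate solutions. arXiv:2602.06756, 2026.

## A Complete Proofs

### A.1 Proof of Lemma 2

Suppose $K$ maps $F$ to $E$. Then $P_F^\circ K\le P_E$ and $Q_F^\circ K\le Q_E$. So $P_F^\circ K$ vanishes on the $Q$-revealing outputs of $E$, and $Q_F^\circ K$ vanishes on the $P$-revealing ones. These two measures have the same null sets, because $P_F^\circ$ and $Q_F^\circ$ do. Both are therefore carried by the common outputs of $E$, which gives (3).

Conversely, assume (3). The deficit $P_E-P_F^\circ K$ is a nonnegative measure whose mass equals the $P_F$-probability of a $P$-revealing output. If this mass is positive, redefine $K$ on those outputs to sample from the normalized deficit. Do the same for $Q$ on the $Q$-revealing outputs. Each change affects only its own hypothesis, so the new kernel maps $F$ to $E$. ∎

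### A.2 Proof of Theorem 1

**Complete reveal.** The core of $\top$ is zero. By Lemma 2, $\top$ dominates every experiment, and $E\simeq\top$ exactly when $E^\circ=0$. Thus $C\simeq\top$ gives $C\otimes R\simeq\top$ for all $R$. A nonempty feasible set then contains every request, and $\top$ is its greatest element.

If $C\not\simeq\top$, then $C^\circ\ne0$ and so $\mathrm{TV}(C)<1$. The classification therefore follows from (a) and (b).

**Part (a).** The core of $C\otimes R$ is $(\nu\otimes\alpha P_R^\circ,\;\nu\otimes\beta Q_R^\circ)$. A kernel can discard the first coordinate, or create it by sampling independently from $\nu$. Lemma 2 therefore says that $R$ is feasible exactly when some Markov kernel $K$ satisfies

$$P_B^\circ K\le\alpha P_R^\circ,\qquad Q_B^\circ K\le\beta Q_R^\circ.\tag{A.1}$$

Since some request is feasible, $P_B^\circ$ and $Q_B^\circ$ have masses at most $\alpha$ and $\beta$. Hence $(P_B^\circ/\alpha,\,Q_B^\circ/\beta)$ is the core of an experiment $R^\star$. After division by $\alpha$ and $\beta$, (A.1) is the criterion of Lemma 2 for $R\preceq R^\star$. This proves (1).

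In particular, $C\otimes R^\star\preceq B$. The core of $C\otimes R^\star$ is $(\nu\otimes P_B^\circ,\,\nu\otimes Q_B^\circ)$, so discarding the first coordinate gives $B\preceq C\otimes R^\star$ by Lemma 2.

**Part (b).** Write $p,q$ for the densities of $C$ with respect to $\mu=P_C+Q_C$, and set

$$m(s,t)=\int\min(sp,tq)\,d\mu.$$

This function is continuous, is at most $\min(s,t)$, and has $m(1,1)=1-\mathrm{TV}(C)>\eta$.

The core of $C\otimes D_{s,t}$ is a copy of $(sP_C^\circ,tQ_C^\circ)$. A kernel on the one-point core of the cap is just a probability measure. By Lemma 2, $D_{s,t}$ is thus feasible exactly when some measure of mass $\eta$ lies below both $sP_C^\circ$ and $tQ_C^\circ$. The largest measure below both has density $\min(sp,tq)$, so the condition is $m(s,t)\ge\eta$. In particular, $D_{1,1}$ is feasible.

Suppose $R^\star$ is a greatest feasible request, and let $a,b$ be the masses of its core. By Lemma 2, $D_{s,t}\preceq R^\star$ exactly when $a\le s$ and $b\le t$: compare total masses for one direction, and send everything to the common output for the other. So (1) gives

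$$m(s,t)\ge\eta\quad\Longleftrightarrow\quad s\ge a\ \text{ and }\ t\ge b\qquad(0<s,t\le1).\tag{A.2}$$

The left side fails when $s$ or $t$ is small, so $a,b>0$. Apply (A.2) at $(a,b)$, at $(s,1)$ with $s\uparrow a$, and at $(1,t)$ with $t\uparrow b$. This yields

$$m(a,b)\ge\eta,\qquad m(a,1)\le\eta,\qquad m(1,b)\le\eta.$$

Since $m(1,1)>\eta$, it follows that $a,b<1$. Moreover,

$$\int\big[\min(ap,q)-\min(ap,bq)\big]\,d\mu=m(a,1)-m(a,b)\le0.$$

Because $b<1$, the integrand is nonnegative, and it is positive wherever $ap>bq>0$. Hence $ap\le bq$ almost everywhere on the common outputs. The same argument with $m(1,b)$ gives $bq\le ap$ there. Thus $L_C=\log(b/a)$ almost surely when it is finite, which is (2). ∎
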